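# A SHORT PROOF OF THE ERROR ESTIMATE FOR CONTINUOUS-TIME QUADRATIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error estimate and the weak-star subsequential convergence theorem of Wen, Lur and Lu for concave continuous-time quadratic programs. The assumptions are theirs: continuous data, a nonnegative right-hand side, and constant nonnegative constraint matrices $B$ and $K$, where $B$ has no zero column. We linearize the discrete problem, choose a multiplier of least coordinate sum, and estimate one duality gap. The estimate is proved for the discrete primal value, which equals the discrete dual value used in the original statement whenever the latter is finite. An example shows that it need not be finite.

2020 *Mathematics Subject Classification*: 90C20, 90C48.
*Key words and phrases*: Continuous-time quadratic programming, discretization, error bound, duality.

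## 1. INTRODUCTION

Fix $T>0$ and $p\times q$ matrices $B$ and $K$. Let $f:[0,T]\to\mathbb R^q$, $g:[0,T]\to\mathbb R^p$ and $D=[d_{ij}]:[0,T]\to\mathbb R^{q\times q}$ be continuous, with each $D(t)$ symmetric and negative semi-definite. We consider the problem

$$
\begin{aligned}
\text{(CQP)}\quad\text{maximize}\quad&\int_0^T\Big\{\tfrac12\,x(t)^\top D(t)x(t)+f(t)^\top x(t)\Big\}dt\\
\text{subject to}\quad&Bx(t)-\int_0^tKx(s)\,ds\le g(t)\ \text{ for all }t\in[0,T],\\
&x\in L^\infty([0,T],\mathbb R^q_+).
\end{aligned}
$$

Inequalities between vectors or matrices are entrywise. Throughout, we assume:

(A1) $B\ge0$, $K\ge0$ and $g\ge0$;

(A2) every column of $B$ has a positive entry.

The linear case $D=0$ originates in Bellman's bottleneck problems [1]. Tyndall [7] proved a duality theorem for it by discretizing, bounding the discrete solutions and passing to weak limits. Levinson [5] treated time-dependent matrices with the help of Gronwall's inequality, and Wu [11] treated piecewise continuous data. Duality in the quadratic case was studied by Gogia and Gupta [4].

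Wen, Lur and Lu [9] constructed feasible approximate solutions of (CQP) and its dual. Their main result is an explicit error bound that tends to zero, together with weak-star convergence of a subsequence of the primal approximations to an optimal solution [9, Theorems 4.1, 4.2 and 5.1]. Discretization methods for related linear and fractional problems appear in [6, 8, 10].

We reprove this result under the same assumptions, with one term of the error bound removed. The argument is simpler than that of [9], the only earlier proof of the estimate known to us, in three respects.

- **The dual bound.** In [9], an explicit discrete dual solution is constructed and verified, an optimal solution is truncated against it, and feasibility is checked again by cases. We take a multiplier of least coordinate sum. It automatically satisfies the same type of recursion as the primal variables.
- **The error estimates.** In [9], the dual solution is corrected in two stages, an intermediate objective is introduced, and the errors are estimated separately. Here all the errors lie inside one duality gap, which is computed once.
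- **The prerequisites.** Beyond elementary analysis, we use only finite-dimensional linear programming duality and weak-star sequential compactness. The quadratic duality theorem of [2], the results imported from [4, 8], and Levinson's lemma on pointwise bounds for weak limits are not needed.

The discretization, the constants and the approximate solutions are those of [9], and the overall plan is Tyndall's. Exponential dual functions are standard in this subject; see [10] and [11, Proposition 3.4]. Selecting a least multiplier is a familiar device in optimization, and the sign conditions that make it work here also underlie the truncation in [9].

One point of the original statement needs correction. Theorem 4.1 of [9] is phrased in terms of the value of a discrete dual problem $(\mathrm D_n)$, which is identified there with the value of the discrete primal problem $(\mathrm P_n)$. We show that the two values agree if the discretized matrices are negative semi-definite, and that the dual value is $-\infty$ otherwise. The second case does occur. We therefore prove the estimate for $(\mathrm P_n)$ in all cases, and obtain it for $(\mathrm D_n)$ whenever that problem has a finite value.

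Section 2 gives weak duality, and Section 3 bounds the discrete solutions. The error estimate is proved in Section 4 and convergence in Section 5. Section 6, which is not used in these proofs, explains the correction.

## 2. WEAK DUALITY FOR (CQP)

We write $V(\mathrm P)$ for the optimal value of a problem $(\mathrm P)$, $|\cdot|$ for the maximum norm of a vector, and $\mathbf 1$ for a vector of ones. Put $\langle y,z\rangle=\int_0^Ty(t)^\top z(t)\,dt$ and

$$
Ax(t)=Bx(t)-\int_0^tKx(s)\,ds,\qquad A^*w(t)=B^\top w(t)-\int_t^TK^\top w(s)\,ds .
$$

Fubini's theorem gives $\langle Ax,w\rangle=\langle x,A^*w\rangle$. Let

$$
J(x)=\tfrac12\langle x,Dx\rangle+\langle f,x\rangle,\qquad G(u,w)=-\tfrac12\langle u,Du\rangle+\langle g,w\rangle .
$$

Then (CQP) maximizes $J(x)$ subject to $Ax\le g$ and $x\ge0$. Its dual [4, 9] is

$$
\text{(DCQP)}\quad\text{minimize }G(u,w)\quad\text{subject to }A^*w\ge Du+f\text{ on }[0,T],
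$$

where $u\in L^\infty([0,T],\mathbb R^q)$ and $w\in L^\infty([0,T],\mathbb R^p_+)$.

Expanding $\langle x-u,D(x-u)\rangle\le0$ gives, for all $x$ and $u$,

$$
J(x)\le-\tfrac12\langle u,Du\rangle+\langle Du+f,x\rangle. \tag{1}
$$

**Theorem 2.1** (Weak duality). *If $x$ is feasible for (CQP) and $(u,w)$ is feasible for (DCQP), then $J(x)\le G(u,w)$.*

*Proof.* Insert $\langle Du+f,x\rangle\le\langle A^*w,x\rangle=\langle w,Ax\rangle\le\langle w,g\rangle$ into (1). ∎

## 3. DISCRETIZATION AND BOUNDED MULTIPLIERS

Fix $n\in\mathbb N$, and put $h=T/n$ and $t_l=lh$. The *cells* are $I_l=[t_{l-1},t_l)$ for $1\le l<n$, and $I_n=[t_{n-1},T]$. A *step function* $z$ has a constant value $z_l$ on each $I_l$, with coordinates $z_{il}$.

Define step functions $f^{(n)}$, $g^{(n)}$ and $D^{(n)}$ by taking, on $I_l$, the entrywise minima of $f$, $g$ and $D$ over $[t_{l-1},t_l]$. Thus

$$
f^{(n)}\le f,\qquad 0\le g^{(n)}\le g,\qquad D^{(n)}\le D. \tag{2}
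$$

Let $J_n$ and $G_n$ be $J$ and $G$ formed with these data. On step functions, define the mutually adjoint operators

$$
(A_nx)_l=Bx_l-h\sum_{r<l}Kx_r,\qquad (A_n^*w)_l=B^\top w_l-h\sum_{r>l}K^\top w_r .
$$

The discrete problems of [9], whose variables are step functions, are

$$
\begin{aligned}
(\mathrm P_n)\quad&\text{maximize }J_n(x)&&\text{subject to }A_nx\le g^{(n)},\ x\ge0,\\
(\mathrm D_n)\quad&\text{minimize }G_n(u,w)&&\text{subject to }A_n^*w\ge D^{(n)}u+f^{(n)},\ w\ge0 .
\end{aligned}
$$

For an optimal solution $x$ of $(\mathrm P_n)$, we call $w$ a *multiplier* of $x$ if $(x,w)$ is feasible for $(\mathrm D_n)$ and $G_n(x,w)=J_n(x)$.

The following constants do not depend on $n$:

$$
\sigma=\min\{B_{ij}:B_{ij}>0\},\qquad\kappa=|K^\top\mathbf 1|,\qquad M=\max_t|g(t)|,
$$

$$
X=\frac M\sigma e^{q\kappa T/\sigma},\qquad \hat c=X\max_{i,t}\sum_j|d_{ij}(t)|+\max_t|f(t)|,\qquad W=\frac{\hat c}\sigma e^{\kappa T/\sigma}.
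$$

We shall use the discrete Gronwall inequality: for nonnegative numbers $c,\lambda,m_1,\dots,m_n$,

$$
\sigma m_l\le c+\lambda h\sum_{r<l}m_r\ \text{ for all }l\quad\Longrightarrow\quad m_l\le\frac c\sigma e^{\lambda T/\sigma}\ \text{ for all }l. \tag{3}
$$

Indeed, $c+\lambda h\sum_{r<l}m_r$ equals $c$ at $l=1$ and grows by a factor of at most $1+\lambda h/\sigma\le e^{\lambda h/\sigma}$ at each step.

**Lemma 3.1.** *The problem $(\mathrm P_n)$ has an optimal solution. Every optimal solution $x$ satisfies $x\le X\mathbf 1$ and has a multiplier $w\le W\mathbf 1$.*

*Proof.* Let $x$ be feasible. Given $j$, use (A2) to choose $i$ with $B_{ij}\ge\sigma$. Then

$$
\sigma x_{jl}\le(Bx_l)_i\le M+q\kappa h\sum_{r<l}|x_r| .
$$

Taking the maximum over $j$ and applying (3) gives $x\le X\mathbf 1$. The feasible set is thus compact and contains $0$, so an optimal solution exists.

Now let $x$ be optimal, and put $a=D^{(n)}x+f^{(n)}$. By (2), $a\le Dx+f\le\hat c\,\mathbf 1$. For every feasible $y$, the derivative of $J_n$ at $x$ in the direction $y-x$ is $\langle a,y-x\rangle\le0$. Hence $x$ maximizes $\langle a,\cdot\rangle$ on the feasible set, and linear programming duality gives

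$$
\langle a,x\rangle=\min\{\langle g^{(n)},w\rangle:\ A_n^*w\ge a,\ w\ge0\}, \tag{4}
$$

with the minimum attained. Since $G_n(x,w)-J_n(x)=\langle g^{(n)},w\rangle-\langle a,x\rangle$, the minimizers in (4) are exactly the multipliers of $x$. They form a nonempty closed subset of $\mathbb R^{pn}_+$, so we can choose one, $w$, of least coordinate sum.

If $w_{il}>0$, then $(A_n^*w)_{jl}=a_{jl}$ for some $j$ with $B_{ij}>0$. Otherwise a small decrease of $w_{il}$ would preserve the constraints on $I_l$. It would preserve those on the other cells because $K\ge0$, and it would not raise the cost in (4) because $g^{(n)}\ge0$. The result would be a multiplier of smaller sum. For this $j$,

$$
\sigma w_{il}\le(B^\top w_l)_j=a_{jl}+h\sum_{r>l}(K^\top w_r)_j\le\hat c+\kappa h\sum_{r>l}|w_r| .
$$

The resulting bound on $\sigma w_{il}$ is trivial when $w_{il}=0$. Taking the maximum over $i$ and applying (3) with the cells in reverse order gives $w\le W\mathbf 1$. ∎

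The next statement connects multipliers with the formulation in [9].

**Proposition 3.1.** *Suppose that $D^{(n)}_1,\dots,D^{(n)}_n$ are negative semi-definite, and let $x$ be optimal for $(\mathrm P_n)$. Then $V(\mathrm D_n)=V(\mathrm P_n)$, and $(x,w)$ is optimal for $(\mathrm D_n)$ if and only if $w$ is a multiplier of $x$.*

*Proof.* The proof of Theorem 2.1, applied to the discrete data, gives $V(\mathrm D_n)\ge J_n(x)$. By definition, a feasible pair $(x,w)$ attains this lower bound exactly when $w$ is a multiplier. Lemma 3.1 supplies one. ∎

## 4. APPROXIMATE SOLUTIONS AND THEIR ERROR

Let $\rho$ be the least number such that $\rho B^\top\mathbf 1\ge\mathbf 1$ and $\rho B^\top\mathbf 1\ge K^\top\mathbf 1$. It exists by (A2). The function $\varphi(t)=\rho e^{\rho(T-t)}\mathbf 1\in\mathbb R^p$ satisfies

$$
A^*\varphi(t)=\rho B^\top\mathbf 1+\big(e^{\rho(T-t)}-1\big)\big(\rho B^\top\mathbf 1-K^\top\mathbf 1\big)\ge\rho B^\top\mathbf 1 .
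$$

Therefore

$$
A^*\varphi\ge\mathbf 1\qquad\text{and}\qquad A^*\varphi\ge K^\top\mathbf 1. \tag{5}
$$

We measure the errors in the data by

$$
\alpha_n=\sup_t|f(t)-f^{(n)}(t)|+X\sup_t\big|\big(D(t)-D^{(n)}(t)\big)\mathbf 1\big|,\qquad
\beta_n=\sup_t|g(t)-g^{(n)}(t)| .
$$

These are the quantities $\epsilon_n$ and $\bar\epsilon_n$ of [9]. Both tend to zero by uniform continuity.

Let $x^{(n)}$ be an optimal solution of $(\mathrm P_n)$ with multiplier $w^{(n)}$, and set

$$
\delta_n=h\max_l|w^{(n)}_l|,\qquad \widetilde w^{(n)}=w^{(n)}+(\alpha_n+\delta_n)\varphi .
$$

Then $x^{(n)}$ and $(x^{(n)},\widetilde w^{(n)})$ are the *natural solutions* of [9, (21) and (30)]. Finally, put

$$
\eta_n=pn\beta_n\delta_n+(\alpha_n+\delta_n)\langle g,\varphi\rangle,\qquad
\varepsilon_n=\eta_n+p\beta_n\delta_n\big(e^{\rho T}-1\big).
$$

The number $\varepsilon_n$ is the error bound of [9, (37)], and $\eta_n\le\varepsilon_n$.

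**Theorem 4.1.** *Assume (A1) and (A2). For each $n$, let $x^{(n)}$ be any optimal solution of $(\mathrm P_n)$ and $w^{(n)}$ any multiplier of it.*

(i) *The function $x^{(n)}$ is feasible for (CQP), the pair $(x^{(n)},\widetilde w^{(n)})$ is feasible for (DCQP), and*

$$
V(\mathrm P_n)\le J(x^{(n)})\le V(\mathrm{CQP})\le V(\mathrm{DCQP})\le G(x^{(n)},\widetilde w^{(n)})\le V(\mathrm P_n)+\eta_n. \tag{6}
$$

*In particular, each of the errors*

$$
V(\mathrm{DCQP})-V(\mathrm P_n),\qquad V(\mathrm{CQP})-J(x^{(n)}),\qquad G(x^{(n)},\widetilde w^{(n)})-V(\mathrm{DCQP})
$$

*lies in $[0,\eta_n]\subseteq[0,\varepsilon_n]$.*

(ii) *If the multipliers are chosen with $w^{(n)}\le W\mathbf 1$, as Lemma 3.1 allows, then $\varepsilon_n\to0$. Consequently,*

$$
\lim_{n\to\infty}V(\mathrm P_n)=V(\mathrm{CQP})=V(\mathrm{DCQP}).
$$

*Proof.* (i) Write $x,w,\widetilde w$ for $x^{(n)},w^{(n)},\widetilde w^{(n)}$. For $t\in I_l$,

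$$
Ax(t)=(A_nx)_l-(t-t_{l-1})Kx_l\le g^{(n)}_l\le g(t),
$$

so $x$ is feasible. Since $x\ge0$, (2) gives $J(x)\ge J_n(x)=V(\mathrm P_n)$.

Next, $0\le(t_l-t)w_l\le\delta_n\mathbf 1$ and $0\le x\le X\mathbf 1$, so

$$
\begin{aligned}
A^*w(t)=(A_n^*w)_l-(t_l-t)K^\top w_l
&\ge D^{(n)}_lx_l+f^{(n)}_l-\delta_nK^\top\mathbf 1\\
&\ge D(t)x(t)+f(t)-\alpha_n\mathbf 1-\delta_nK^\top\mathbf 1 .
\end{aligned}
$$

By (5), $(\alpha_n+\delta_n)A^*\varphi\ge\alpha_n\mathbf 1+\delta_nK^\top\mathbf 1$. Adding the two inequalities gives $A^*\widetilde w\ge Dx+f$. Since $\widetilde w\ge0$, the pair $(x,\widetilde w)$ is feasible.

Finally, $V(\mathrm P_n)=G_n(x,w)$, and hence

$$
G(x,\widetilde w)-V(\mathrm P_n)=-\tfrac12\langle x,(D-D^{(n)})x\rangle+\langle g-g^{(n)},w\rangle+(\alpha_n+\delta_n)\langle g,\varphi\rangle .
$$

The first term on the right is nonpositive by (2) and $x\ge0$. The second is at most $\beta_n\sum_{i,l}hw_{il}\le pn\beta_n\delta_n$. This proves the last inequality of (6). The three middle inequalities follow from feasibility and Theorem 2.1.

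(ii) We have $n\delta_n\le TW$, so $\delta_n\to0$. Since also $\alpha_n,\beta_n\to0$, every term of $\varepsilon_n$ tends to zero. Now use (6). ∎

**Remark 4.1.** When the matrices $D_l^{(n)}$ are negative semi-definite, Proposition 3.1 allows us to replace $V(\mathrm P_n)$ by $V(\mathrm D_n)$, and to use any optimal solution of $(\mathrm D_n)$ of the form $(x^{(n)},w^{(n)})$. This gives Theorems 4.1 and 4.2 of [9] as they are stated there.

**Remark 4.2.** For multipliers bounded by $W\mathbf 1$, replacing $\delta_n$ by $TW/n$ in $\varepsilon_n$ gives the a priori bound $\theta_n$ of [9, (47)]. Thus $n$ can be chosen to meet a given tolerance before $(\mathrm P_n)$ is solved.

## 5. CONVERGENCE OF THE APPROXIMATE SOLUTIONS

We use the sequential Banach–Alaoglu theorem (see [3]): every bounded sequence $\{z^{(n)}\}$ in $L^\infty([0,T],\mathbb R^q)$ has a subsequence that converges weakly-star to some $z\in L^\infty([0,T],\mathbb R^q)$. This means that $\langle z^{(n)},v\rangle\to\langle z,v\rangle$ along the subsequence for every integrable $v$.

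**Theorem 5.1.** *Assume (A1) and (A2), and let $x^{(n)}$ be any optimal solution of $(\mathrm P_n)$ for each $n$. Then $\{x^{(n)}\}$ has a weakly-star convergent subsequence. The limit of every such subsequence, suitably defined on a null set, is an optimal solution of (CQP).*

*Proof.* A convergent subsequence exists because $0\le x^{(n)}\le X\mathbf 1$. Let $x^\star$ be the limit of any such subsequence, and take all limits along it. For every bounded measurable $v\ge0$,

$$
\langle Ax^\star,v\rangle=\langle x^\star,A^*v\rangle=\lim\langle x^{(n)},A^*v\rangle=\lim\langle Ax^{(n)},v\rangle\le\langle g,v\rangle .
$$

Hence $Ax^\star\le g$ almost everywhere. Testing against nonnegative functions likewise gives $x^\star\ge0$ almost everywhere.

Set $x^\star=0$ on the null set where either inequality fails. No integral changes, and at these points $Ax^\star(t)=-\int_0^tKx^\star(s)\,ds\le0\le g(t)$. So $x^\star$ is feasible. By Theorem 4.1 and (1),

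$$
V(\mathrm{CQP})=\lim J(x^{(n)})\le-\tfrac12\langle x^\star,Dx^\star\rangle+\lim\langle Dx^\star+f,x^{(n)}\rangle=J(x^\star).
$$

Thus $x^\star$ is optimal. ∎

## 6. THE DISCRETE DUAL VALUE AND AN EXAMPLE

It remains to show that the condition in Remark 4.1 loses nothing. When it fails, $(\mathrm D_n)$ has no optimal solution and no finite bound on $V(\mathrm{DCQP})-V(\mathrm D_n)$ is possible.

**Proposition 6.1.** *If some $D_l^{(n)}$ is not negative semi-definite, then $V(\mathrm D_n)=-\infty$.*

*Proof.* Choose a step function $u$ with $\langle u,D^{(n)}u\rangle>0$, and put $C=\max_l\big(|D^{(n)}_lu_l|+|f^{(n)}_l|\big)$. By (A2), we can choose $v_n,v_{n-1},\dots,v_1$ successively as large positive multiples of $\mathbf 1$ so that $A_n^*v\ge C\mathbf 1$. Then $(su,sv)$ is feasible for $(\mathrm D_n)$ for all $s\ge1$, and

$$
G_n(su,sv)=-\tfrac12s^2\langle u,D^{(n)}u\rangle+s\langle g^{(n)},v\rangle\to-\infty\quad\text{as }s\to\infty.\qquad∎
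$$

**Example 6.1.** Let $T=1$, $q=3$ and $D(t)=-z(t)z(t)^\top$, where $z(t)=(t,1-t,1)^\top$. Let the other data be arbitrary subject to the standing assumptions. For any $n$ and $l$, put

$$
y=(t_l,\,1-t_{l-1},\,1)^\top,\qquad \gamma=t_l(1-t_{l-1})-\max_{t_{l-1}\le t\le t_l}t(1-t).
$$

Then $\gamma>0$, because $t$ and $1-t$ attain their positive maxima only at opposite endpoints of the interval. Taking entrywise minima gives

$$
D^{(n)}_l=-yy^\top+\gamma\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix}.
$$

The vector $u=(1,1,-1-h)^\top$ is orthogonal to $y$, so $u^\top D^{(n)}_lu=2\gamma>0$. Hence $V(\mathrm D_n)=-\infty$ for every $n$, whereas $V(\mathrm{DCQP})$ is finite by (6).

For these data, [9, Theorem 4.1] must therefore be read with $V(\mathrm P_n)$ in place of $V(\mathrm D_n)$, and with multipliers in place of optimal solutions of $(\mathrm D_n)$. Theorems 4.1 and 5.1 above apply without change, since their proofs do not use concavity of $J_n$.
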